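# Minimax signal estimation from threshold data with arbitrary known noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A signal is disturbed by independent errors with known distributions, and only the exceedances of a threshold are observed. We estimate the signal at a point, assuming that it is bounded and satisfies a given bound on its first order Taylor remainder there. We determine the minimax mean squared error up to absolute constants, for every sample size, every design and all error distributions. These distributions may have atoms and may change arbitrarily with time. In the same generality we show that the error probability of the hardest two-point test is attained by an estimator, to first order in the exponent and with a slightly enlarged tolerance. For equally spaced times and identically distributed errors we obtain an explicit formula for the order of the minimax mean average squared error over twice differentiable signals. For normal errors we then find exactly those noise levels which permit uniformly consistent estimation.

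Keywords: binary data, Hellinger modulus, minimax risk, cuttings, stochastic resonance.

## 1 Introduction

A detector that responds only to inputs above a threshold learns about a weak signal through the noise alone. To compare noise levels, or types of noise, one needs the smallest estimation error that each of them permits. An approximation for one estimator and one fixed, regular noise distribution does not provide this. It may fail when exceedances become rare, and it may describe the estimator rather than the data.

Let the observations be
$$X_i=\mathbf 1(s(t_i)+\epsilon_i>a),\qquad i=1,\dots,n,$$
where the errors $\epsilon_i$ are independent with known distributions. Müller (1999) writes the exceedance probability as $p(t)=G_t(s(t))$, estimates it with a kernel $K$ and bandwidth $h$, and inverts $G_t$. Her main result, Theorem 3.3, gives
$$E(\hat s_h(t)-s(t))^2=\frac{\int K^2}{nh\,I_t}+\frac{h^4}{4}\Big(\frac{p''(t)\int u^2K(u)\,du}{G_t'(s(t))}\Big)^2+o\Big(\frac1{nh}+h^4\Big),\tag{1}$$
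where $I_t=G_t'(s(t))^2/\{p(t)(1-p(t))\}$ is the Fisher information. It also gives the averaged version and the optimal bandwidths. The result needs equally spaced times, an interior point, $h\to0$ and $nh^3\to\infty$. The noise distribution functions must have four derivatives, and $p$ must stay away from 0 and 1. For $p''$ to exist, the noise must also vary smoothly with time. No lower bound is given. Vimalajeewa, Müller and Vidakovic (2025) use the same estimator with two thresholds.

Much is known for a fixed smooth link. Fan, Heckman and Wand (1995) treat local likelihood, including boundary points. Efromovich (1996) obtains sharp asymptotic bounds for the integrated risk, and Grama and Nussbaum (1998) prove equivalence with a Gaussian experiment. Ray and Schmidt-Hieber (2015) allow probabilities near 0 and 1 in a Gaussian analogue, with smoothness imposed on $p$.

The closest results without such regularity concern the two-point bound of Le Cam (1973). Donoho and Liu (1991) show that it gives the minimax rate for linear functionals in convex models. Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) obtain finite sample versions with absolute constants. These theorems do not cover our model, since general noise distributions destroy the convexity. In nonconvex models the two-point bound can be far from attainable; see Compton and Valiant (2025), whose positive results for location models carry logarithmic factors. The Hellinger risk bounds of Baraud and Chen (2020) for VC classes allow monotone links, but also lose a logarithm.

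We prove that the two-point bound is attained for threshold data, with no condition on the design or on the known error distributions and with no factor depending on $n$. The signals are bounded and have a bounded first order Taylor remainder. For the mean squared error the bound is attained up to an absolute constant. For small error probabilities it is attained with the correct leading term in the exponent. Unlike (1), our result does not give the leading constant of the mean squared error. Our absolute constants are large, and the estimators are not meant for routine computation.

The estimators are built from pairwise tests, following Le Cam (1973) and Birgé (2006). The difficulty is that the number of distinguishable tangent lines grows with $n$. We reduce it by a prune and search scheme in the manner of Megiddo (1984), using the cuttings of Chazelle and Friedman (1990). All stages use the same observations. This is made possible by randomized decisions, an idea taken from adaptive data analysis and reproducible learning (Dwork et al., 1995–style sample splitting is thereby avoided; see Dwork et al., 2015, and Impagliazzo et al., 2022).

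Section 2 introduces the model and the two-point quantities. Section 3 contains the main theorem. Explicit rates and an exact constant are derived in Section 4, and Section 5 treats the choice of the noise level. The lemmas are proved in the Appendix.

## 2 Signals and Two-Point Distances

Let $t_1,\dots,t_n\in[0,1]$ be arbitrary, with repetitions allowed. Let $F_i$ be the distribution function of $\epsilon_i$, and put $G_i(y)=1-F_i(a-y)$. We use only that $G_i$ is nondecreasing. The $X_i$ are independent Bernoulli variables with parameters $p_i(s)=G_i(s(t_i))$.

Fix $a,c>0$, a point $t\in[0,1]$, a bound $B\in[0,\infty]$, and a function $r:[0,1]\to[0,\infty)$ with $r(t)=0$. Let $\mathcal S_t$ consist of all $s:[0,1]\to[-c,a]$ such that, for some real $b$ with $|b|\le B$,
$$|s(u)-s(t)-b(u-t)|\le r(u),\qquad u\in[0,1].\tag{2}$$
This class is convex. For $r(u)=L(u-t)^2/2$ it contains all signals with values in $[-c,a]$, $|s'(t)|\le B$ and $|s''|\le L$. Such classes go back to Sacks and Ylvisaker (1978); see also Fan (1993). The letter $C$ denotes absolute constants, whose values may change.

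Put $\varphi(p)=\arcsin\sqrt p$. The squared Hellinger distance between two Bernoulli distributions is
$$d(p,q)^2=\tfrac12(\sqrt p-\sqrt q)^2+\tfrac12(\sqrt{1-p}-\sqrt{1-q})^2=1-\cos(\varphi(p)-\varphi(q)).\tag{3}$$
Note that $4x^2/\pi^2\le1-\cos x\le x^2/2$ for $|x|\le\pi/2$. For vectors $p,q\in[0,1]^n$, with product laws $P_p$ and $P_q$, set
$$H(p,q)=\sum_i d(p_i,q_i)^2,\qquad \beta(p,q)=\sum_{\xi\in\{0,1\}^n}\min\{P_p(\xi),P_q(\xi)\}.$$
Then $\sqrt H$ is a metric, and $\beta$ is the smallest sum of the two error probabilities in a test of $P_p$ against $P_q$. The affinity $A=\prod_i(1-d(p_i,q_i)^2)$ satisfies $A^2/2\le\beta\le A$ (Tsybakov, 2009, Section 2.4). Hence
$$\tfrac12(1-H)_+^2\le\beta\le e^{-H}.\tag{4}$$

Call $(p',q')$ *inside* $(p,q)$ if, for each $i$, either $p_i'=q_i'$, or $p_i\le p_i'<q_i'\le q_i$, or $p_i\ge p_i'>q_i'\ge q_i$. In that case an affine map of $[0,1]$ into itself takes $(p_i,q_i)$ to $(p_i',q_i')$. The inner experiment is therefore a randomization of the outer one, and
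$$\beta(p,q)\le\beta(p',q').\tag{5}$$

For $-c\le y\le z\le a$ define
$$H_t(y,z)=\inf H(p(s_0),p(s_1)),\qquad \beta_t(y,z)=\sup\beta(p(s_0),p(s_1)),$$
both over $s_0,s_1\in\mathcal S_t$ with $s_0(t)=y$ and $s_1(t)=z$. A convex combination of $s_0$ and $s_1$ lies between them at every time point, and $1-\cos$ is superadditive on $[0,\pi/2]$. Thus
$$H_t(y,z)\ge H_t(y,y')+H_t(y',z),\qquad y\le y'\le z.\tag{6}$$

The results will be stated in terms of
$$\omega_t=\sup\{z-y:H_t(y,z)<1/2\},\qquad \alpha_t(\delta)=\sup\{\beta_t(y,z):z-y>2\delta\},$$
with $\sup\emptyset=0$. We also need a local measure of distance. Let $N_t(y,z)$ be the largest number of nonoverlapping intervals $[y',z']$ between $y$ and $z$ with $H_t(y',z')\ge1/2$. By (6) it is at most $2n$.

## 3 Minimax Error for Arbitrary Noise

We begin with three lemmas. The first divides the plane into few sets on which given monotone functions are nearly constant. Write $\operatorname{osc}_\Delta f=\sup_\Delta f-\inf_\Delta f$.

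**Lemma 3.1** *Let $f_1,\dots,f_m$ be bounded functions on $\mathbf R^2$, each a monotone function of a nonzero linear form. For every integer $k\ge1$ there is a partition of $\mathbf R^2$ into at most $Ck^2$ sets $\Delta$, each satisfying*
$$\sum_j(\operatorname{osc}_\Delta f_j)^2\le\frac1k\sum_j(\operatorname{osc}_{\mathbf R^2}f_j)^2.$$

The second gives a randomized test whose rejection probability is almost independent of the data, even when both hypotheses are false. Given a pair $(p,q)$, say that $w\in[0,1]^n$ lies *behind* $p$ if $(w_i-p_i)(q_i-p_i)\le0$ for all $i$. Lying behind $q$ is defined symmetrically.

**Lemma 3.2** *Let $p\ne q$ and $0<\eta\le1/3$, and put $\gamma=4\exp(-\eta^2H(p,q)/9)$. There is a function $T:\{0,1\}^n\to[0,1]$ with the following properties.*

*(i) If $w$ lies behind $p$, then $P_w(T\ne0)\le\gamma$. If $w$ lies behind $q$, then $P_w(T\ne1)\le\gamma$.*

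*(ii) For every $w\in[0,1]^n$ there is a number $\bar T\in[0,1]$ with $P_w(|T-\bar T|>3\eta)\le\gamma$.*

The third controls the effect of a small perturbation on $\beta$.

**Lemma 3.3** *Let $\lambda,R\ge1$ and let $m$ be a positive integer. Suppose that $H(p,p')\le e^{-m}/24$ and $H(p',q)\le R$. Suppose also that*
$$p_i'\le2\max(p_i,e^{-\lambda})\quad\text{and}\quad 1-p_i'\le2\max(1-p_i,e^{-\lambda})$$
*whenever $|p_i'-q_i|>1/8$. Then*
$$\beta(p',q)\le(40R)^{\lceil\lambda/m\rceil}\{\beta(p,q)+e^{-\lambda}\}.$$

We come to the main result. Its constants do not depend on $n$, the design, the noise distributions, or $a,c,t,B,r$. The estimators may depend on all of these.

**Theorem 3.4** *Let the errors be independent with arbitrary known distributions, and let $\mathcal S_t$ be defined by (2).*

*(a) There is an estimator $\hat s(t)$ with values in $[-c,a]$ such that*
$$P_s\big(N_t(\hat s(t),s(t))\ge j\big)\le Ce^{-j/4},\qquad s\in\mathcal S_t,\quad j=1,2,\dots\tag{7}$$
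*With the infimum taken over all estimators,*
$$\frac{\omega_t^2}{32}\le\inf_{\tilde s}\sup_{s\in\mathcal S_t}E_s(\tilde s-s(t))^2\le\sup_{s\in\mathcal S_t}E_s(\hat s(t)-s(t))^2\le C\omega_t^2.\tag{8}$$

*(b) Let $\delta>0$. Every estimator $\tilde s$ satisfies*
$$\sup_{s\in\mathcal S_t}P_s(|\tilde s-s(t)|>\delta)\ge\alpha_t(\delta)/2.\tag{9}$$
*If $\alpha_t(\delta)\le e^{-\lambda}$ with $\lambda\ge2$, there is an estimator $\tilde s$, depending on $\delta$ and $\lambda$, such that*
$$\sup_{s\in\mathcal S_t}P_s\big(|\tilde s-s(t)|>(1+1/\lambda)\delta\big)\le\exp\big(-\lambda+C\sqrt{\lambda\log\lambda}\big).\tag{10}$$

**Proof.** The upper bounds rest on the following claim, which we prove after deducing the theorem from it.

*Claim. Let $y<z$ and $\beta_t(y,z)\le e^{-\lambda}$ with $\lambda\ge2$. There is a test of $s(t)\le y$ against $s(t)\ge z$ whose error probabilities over $\mathcal S_t$ are at most*
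$$\exp\big(-\lambda+C\sqrt{\lambda\log\lambda}\big).\tag{11}$$

By (4), the claim yields for all $y<z$ a test with error probabilities at most
$$C\exp(-H_t(y,z)/2).\tag{12}$$

*Lower bounds.* We have $(x-y)^2+(x-z)^2\ge(z-y)^2/2$ for all $x$. If $H(p(s_0),p(s_1))<1/2$, then $\beta\ge1/8$ by (4), and so
$$\frac12\sum_{j=0,1}E_{s_j}(\tilde s-s_j(t))^2\ge\frac{(s_1(t)-s_0(t))^2}{32}.\tag{13}$$
This gives the first inequality in (8). If $s_1(t)-s_0(t)>2\delta$, the events $\{|\tilde s-s_j(t)|\le\delta\}$, $j=0,1$, are disjoint. This gives (9).

*Upper bounds in (a).* Let $M=N_t(-c,a)$. If $M=0$, then (7) is trivial. Otherwise enlarge a maximal family of intervals to a partition $-c=y_0<\dots<y_M=a$ with $H_t(y_{j-1},y_j)\ge1/2$. Maximality implies $N_t(y_j,y_k)=k-j$ for $j\le k$.

For $k\ge j+2$, compare the indices $j$ and $k$ by the test (12) of $s(t)\le y_j$ against $s(t)\ge y_{k-1}$. By (6), its error probabilities are at most $Ce^{-(k-j)/4}$. Let $D(j)$ be the largest $|k-j|$ such that $k$ beats $j$, and put $D(j)=1$ if $j$ is unbeaten. Let $\hat\jmath$ minimize $D$, and set $\hat s(t)=y_{\hat\jmath}$.

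Suppose that $s(t)\in[y_{l-1},y_l]$. If $|\hat\jmath-l|\ge2$, one of these indices beats the other. Hence always $|\hat\jmath-l|\le\max\{D(\hat\jmath),D(l)\}=D(l)$, and $N_t(\hat s(t),s(t))\le D(l)+1$. Summing the error probabilities of the tests involving $l$ gives $P_s(D(l)\ge j)\le Ce^{-j/4}$, which proves (7). Finally, $|y-z|>j\omega_t$ implies $N_t(y,z)\ge j$. Thus (7) implies the last inequality in (8).

*Upper bound in (b).* Put $\nu=\lceil\lambda\rceil$ and now let $y_j=-c+j\delta/\nu$. Consider the nonempty intervals $[y_{j-1},y_j]\cap[-c,a]$, $j\ge1$. Compare $j$ and $k$ as above whenever $k-j\ge2\nu+2$. Then $y_{k-1}-y_j>2\delta$, so we may use the better of (11) and (12).

The unbeaten intervals lie in one interval of length at most $2(1+1/\nu)\delta$. Let $\tilde s$ be its midpoint, and let $\tilde s=a$ if all are beaten. It remains to bound the probability that a given interval containing $s(t)$ is beaten.

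By (4), $z-y>2\delta$ implies $H_t(y,z)\ge1-\sqrt2/e>1/3$. By (6) and (12), a comparison with $k-j-1\ge3\nu l$ therefore has error probabilities at most $Ce^{-l/6}$. The opponents for which we can take $l\ge6\lambda$ contribute at most $C\nu e^{-\lambda}$ in total. There are at most $C\lambda^2$ others, and each contributes at most (11). This proves (10).

*Proof of the claim.* We proceed in four steps.

*Step 1: Boxes.* Let $\Theta$ be the set of points $v=(\theta,b)$ such that $|b|\le B$ and some $s\in\mathcal S_t$ satisfies (2) with $s(t)=\theta$ and slope $b$. It is convex. For $v\in\mathbf R^2$ put
$$g_i^\pm(v)=G_i\big([\theta+b(t_i-t)\pm r(t_i)]\big),\qquad Q(v)=\prod_i[g_i^-(v),g_i^+(v)],$$
where the inner brackets denote projection onto $[-c,a]$. Both $g_i^-$ and $g_i^+$ are nondecreasing functions of the linear form $\ell_i(v)=\theta+b(t_i-t)$. If $s$ has parameter $v$, then $p(s)\in Q(v)$.

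A *closest pair* of two closed boxes $Q,Q'$ is a pair $(p,q)\in Q\times Q'$ that minimizes every $|p_i-q_i|$. It is unique except in the coordinates with $p_i=q_i$, and these do not affect $H$ or $\beta$. We may therefore write $H(Q,Q')$ and $\beta(Q,Q')$.

Let $v_0,v_1\in\Theta$ have first coordinates $y$ and $z$. At each $u$ choose $s_0(u),s_1(u)\in[-c,a]$ as close to each other as (2) permits for these parameters. Then $(p(s_0),p(s_1))$ is a closest pair of $Q(v_0),Q(v_1)$. Hence
$$\beta(Q(v_0),Q(v_1))\le e^{-\lambda}.\tag{14}$$

*Step 2: Clipping.* Call $v\in\Theta$ *low* if $\theta\le y$ and *high* if $\theta\ge z$. Let $V$ be a set of low and high points that contains both kinds. Let $V^\circ\subset\Theta$ consist of the points in the convex hull of $V$ with $\theta\in\{y,z\}$. Define
$$J_i=\Big[\inf_{V^\circ}g_i^+,\ \sup_{V^\circ}g_i^-\Big],$$
with $J_i=\{0\}$ if this interval is empty. The *size* of $V$ is
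$$R(V)=\sum_i d(\min J_i,\max J_i)^2\le n.$$

Let $\bar g_i^\pm$ be the projection of $g_i^\pm$ onto $J_i$, and let $\bar Q(v)$ be the corresponding box. For $\Delta\subset V$, let $\bar Q(\Delta)$ be the smallest closed box containing all $\bar Q(v)$ with $v\in\Delta$.

Clipping preserves the gaps between the boxes of points in $V^\circ$. Indeed, if two of their $i$-th sides are disjoint, the facing endpoints lie in $J_i$, and overlapping sides still overlap after projection. We need four further facts.

**(A)** *If $(p,q)$ is a closest pair of $\bar Q(\Delta),\bar Q(\Delta')$ and $v\in\Delta$, then every point of the unclipped box $Q(v)$ lies behind $p$.*

If $p_i<q_i$, then $\bar g_i^+(v)\le p_i<\max J_i$, and so $g_i^+(v)\le p_i$. The case $p_i>q_i$ is symmetric.

**(B)** *If $v\in V$ is low and $v'\in V$ is high, then $\beta(\bar Q(v),\bar Q(v'))\le e^{-\lambda}$.*

The segment from $v$ to $v'$ passes through points $v_0,v_1\in V^\circ$ with first coordinates $y,z$, in this order. Every $\ell_i$ is monotone along the segment. Hence the closest pair for $v_0,v_1$ is inside that for $v,v'$. Now apply (5) and (14).

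**(C)** *Let $V_1\subset V$ contain low and high points. If $H(\bar Q(v),\bar Q(v'))\le D$ for all $v,v'\in V_1$, then $R(V_1)\le66D$.*

Take a finite set $U\subset V_1^\circ\subset V^\circ$. Since $U$ lies on two lines, it is contained in the convex hull of at most four of its points. By Carathéodory's theorem it is then contained in the convex hull of at most twelve points of $V_1$. For each $i$, choose two of the twelve with smallest and largest $\ell_i$. The gap between the $i$-th sides of their clipped boxes contains $[\min_Ug_i^+,\max_Ug_i^-]$ whenever this interval has positive length. There are at most 66 pairs, so the squared $d$-lengths of these intervals sum to at most $66D$. Choosing $U$ to approximate all $n$ infima and suprema over $V_1^\circ$ proves (C).

The *spread* of $\Delta\subset V$ is the sum of the squared $d$-diameters of the $2n$ sets $\bar g_i^\pm(\Delta)$. Apply Lemma 3.1 to the functions $\varphi\circ\bar g_i^\pm$ and use (3). For every $k$, this partitions $V$ into at most $Ck^2$ cells of spread at most $R(V)/k$.

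**(D)** *Let $v\in\Delta$ and $v'\in\Delta'$, where both cells have spread at most $\rho$. Let $(p,q)$ be a closest pair of $\bar Q(v),\bar Q(v')$. Then $\bar Q(\Delta),\bar Q(\Delta')$ have a closest pair $(p',q')$ such that, for each $i$, either $p_i=p_i'$ or both lie in the closed interval spanned by one of the sets $\bar g_i^\pm(\Delta)$. The same holds for $q,q',\Delta'$. In particular, $H(p,p')\le\rho$ and $H(q,q')\le\rho$.*

If $p_i=q_i$, keep this value. If $p_i<q_i$, put $p_i^*=\sup_\Delta\bar g_i^+$ and $q_i^*=\inf_{\Delta'}\bar g_i^-$. When $p_i^*<q_i^*$, take these as $p_i'$ and $q_i'$. Otherwise take $p_i'=q_i'$ in the nonempty set $[p_i,p_i^*]\cap[q_i^*,q_i]$. The case $p_i>q_i$ is symmetric.

*Step 3: Elimination.* Put $R_0=(10800\lambda)^2$. Start with the set $V$ of all low and high points. Whenever the current set contains only one kind of point, stop and decide for that kind. If $R(V)\le R_0$, go to Step 4. Otherwise put $R=R(V)$ and play the following round.

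Partition $V$ into at most $M_0$ cells of spread at most $R/1200$, where $M_0$ is an absolute constant. Suppose two surviving cells satisfy $H(\bar Q(\Delta),\bar Q(\Delta'))\ge R/1200$. Apply Lemma 3.2 to their closest pair with $\eta=R^{-1/4}$. Discard $\Delta$ with probability $T(X)$, and discard $\Delta'$ otherwise. Repeat, with the same clipping, until no such pair is left. This takes fewer than $M_0$ comparisons.

Let $V_1$ be the union of the surviving cells. By (D) and the triangle inequality, $H(\bar Q(v),\bar Q(v'))\le9R/1200$ for all $v,v'\in V_1$. If $V_1$ contains both kinds of points, (C) gives $R(V_1)\le R/2$. Continue with $V_1$ in place of $V$.

Fix all choices of partitions and pairs in advance, so that the procedure is a finite decision tree. Fix a signal in one of the two hypotheses, with parameter $v^*$. For a node $x$ of the tree, let $\varepsilon_x(X)$ be the probability, given $X$, of a wrong final decision when the procedure is started at $x$. Put $\varepsilon_x=E_s\varepsilon_x(X)$. This expectation is not conditioned on reaching $x$.

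Let $x$ be a comparison at which $v^*$ still survives. Denote by $x'$ and $x''$ the nodes reached by discarding $\Delta$ and $\Delta'$. Then
$$\varepsilon_x(X)=T(X)\varepsilon_{x'}(X)+(1-T(X))\varepsilon_{x''}(X).$$
Put $\gamma_R=4\exp(-\sqrt R/10800)$. If $v^*\in\Delta$, then (A) and Lemma 3.2(i) give $\varepsilon_x\le\gamma_R+\varepsilon_{x''}$. The case $v^*\in\Delta'$ is symmetric. If $v^*$ lies in neither cell, Lemma 3.2(ii) gives
$$\varepsilon_x\le\gamma_R+(\bar T+3\eta)\varepsilon_{x'}+(1-\bar T+3\eta)\varepsilon_{x''}.$$
In all cases,
$$\varepsilon_x\le\gamma_R+(1+6R^{-1/4})\max_{\tilde x}\varepsilon_{\tilde x},\tag{15}$$
where $\tilde x$ runs over the children of $x$ at which $v^*$ survives.

Along any path, the sizes in the rounds, read backwards, exceed $R_0,2R_0,4R_0,\dots$ The product of the factors in (15) along a path is therefore at most
$$\exp\Big(6M_0\sum_{j\ge0}(2^jR_0)^{-1/4}\Big)\le C.$$
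The sum of the terms $\gamma_R$ is at most $4M_0\sum_{j\ge0}\exp(-2^{j/2}\lambda)\le Ce^{-\lambda}$. Hence the total error probability is at most $C(e^{-\lambda}+\varepsilon^*)$. Here $\varepsilon^*$ is any bound for the error probability of Step 4 when it is applied to a fixed set $V$ containing $v^*$.

*Step 4: Final decision.* Let $R(V)\le R_0$ and put $m=\lceil\sqrt{\lambda\log\lambda}\,\rceil$. Partition $V$ into at most $C(R_0e^m)^2$ cells of spread at most $e^{-m}/24$.

Since $d(p,q)^2\ge(p-q)^2/2$, at most $128R_0$ of the intervals $J_i$ are longer than $1/8$. For these indices consider the functions
$$\log\max(\bar g_i^\pm,e^{-\lambda}),\qquad\log\max(1-\bar g_i^\pm,e^{-\lambda}).$$
Each has oscillation at most $\lambda$. Lemma 3.1 gives a partition into at most $C(R_0\lambda^2)^2$ sets on which each has oscillation at most $\log2$. Intersect the two partitions, and separate low from high points. The result has $M_1\le C\lambda^{12}e^{2m}$ cells.

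For a low cell $\Delta$ and a high cell $\Delta'$, choose $v\in\Delta$, $v'\in\Delta'$ and $p,q,p',q'$ as in (D). All four vectors lie in $\prod_iJ_i$, so any two have $H\le R_0$. Lemma 3.3 applies first to $(p,p',q)$ and then to $(q,q',p')$. Together with (B) it gives
$$\beta(p',q')\le3(40R_0)^{2\lceil\lambda/m\rceil}e^{-\lambda}.$$

Compare $\Delta$ and $\Delta'$ by the likelihood ratio test of $p'$ against $q'$, using the coordinates in which they differ. This test is monotone in each coordinate. By (A), each cell loses with probability at most $\beta(p',q')$ if it contains $v^*$.

Decide for $s(t)\le y$ exactly when some low cell beats all high cells. A wrong decision requires the cell containing $v^*$ to lose a comparison. Therefore we may take
$$\varepsilon^*=3M_1(40R_0)^{2\lceil\lambda/m\rceil}e^{-\lambda}\le\exp\big(-\lambda+C\sqrt{\lambda\log\lambda}\big).$$
Finally, replace the randomized decision by its more probable value given $X$. This at most doubles the error probabilities, and the claim follows. □

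Since each factor in (15) is close to one, the growing number of rounds costs only a constant. Maximum likelihood cannot replace this construction, even for linear signals, as the following example shows.

Take $t=0$, $r=0$, $B=1$ and $a=c=2$. Make $m$ observations at $0$, with $G_i$ increasing linearly from $1/4$ to $3/4$ on $[-2,2]$. Then $\omega_0\le Cm^{-1/2}$. At each of $m4^m$ distinct times $u\in(0,1]$ add $2m$ observations, with $G_i(y)=1/2$ for $-2\le y\le1+u^2/2$ and $G_i(y)=1$ for larger $y$.

Let $s=0$. With probability at least $1-e^{-m}$, one of the added groups consists of ones only. A line slightly above the tangent to $1+u^2/2$ at that time exceeds the parabola at no other design point. Its likelihood is at least $(4/3)^m$ times that of any line which exceeds it at none. Every maximizer thus exceeds the parabola somewhere, which forces its intercept above $1/2$. So maximum likelihood is inconsistent, while the estimator in (8) has mean squared error at most $C/m$.

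## 4 Explicit Rates and Bandwidths

From now on let $t_i=i/n$ and $r(u)=L(u-t)^2/2$ with $L>0$. We first show that $\hat s(t)$ adapts to the information available at the unknown level $s(t)$.

**Corollary 4.1** *Fix $t\in(0,1)$, $L$, $B<\infty$ and $s\in\mathcal S_t$. The $F_i$ may depend on $n$. Suppose there are $I,\rho>0$, not depending on $n$, such that*
$$\varphi(G_i(y'))-\varphi(G_i(y))\ge\tfrac12\sqrt I\,(y'-y)$$
*whenever $|t_i-t|\le\rho$ and $y<y'$ in $[-c,a]$ are within $\rho$ of $s(t)$. Then*
$$\limsup_{n\to\infty}n^{4/5}E_s(\hat s(t)-s(t))^2\le CL^{2/5}I^{-4/5}.$$

**Proof.** Let $s_0,s_1\in\mathcal S_t$ have values $y$ and $y+D$ at $t$, both within $\rho/2$ of $s(t)$. Put $h=(D/2L)^{1/2}$. On one side of $t$ the slope terms make a nonnegative contribution to $s_1-s_0$. There $s_1-s_0\ge D/2$ up to distance $h$. For small $D$ both signals stay within $\rho$ of $s(t)$ on this interval. Hence
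$$H_t(y,y+D)\ge\lfloor nh\rfloor ID^2/(4\pi^2).$$
For $D=C(\sqrt L/(nI))^{2/5}$ and large $n$ this is at least $1/2$. By (7), $P_s(|\hat s(t)-s(t)|\ge jD)\le Ce^{-j/4}$ as long as $jD\le\rho/2$. Larger errors are bounded by $a+c$ and contribute $o(D^2)$. □

For continuously differentiable $G_i$ with values in $(0,1)$, the condition says that the Fisher information is at least $I$. The minimum of the leading terms in (1) has the same form, with $|p''(t)|/G_t'(s(t))$ in place of $L$. The corollary requires no smoothness of the noise, and this matters in two simple cases.

First, let the noise density jump between two positive values at $a-s(t)$, and let $s'(t)\ne0$. Then $p$ has a corner. A nonnegative kernel has bias of order $h$ and achieves only the rate $n^{-2/3}$. Second, let normal errors alternate between two variances. For a constant subthreshold signal the kernel estimator of $p$ converges to the mean of two different probabilities, so its transform is inconsistent. In both cases $\hat s(t)$ has the rate $n^{-4/5}$.

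Now let $G_i=G$ for all $i$. For $0<D\le a+c$ put
$$\psi(D)=\inf_{-c\le y\le a-D}d(G(y),G(y+D))^2,\qquad h(D)=\min\{1,\sqrt{D/L}\},$$
$$\delta_n=\sup\{D\in(0,a+c]:\ n\,h(D)\psi(D)\le1\}.$$
The function $\psi$ is nondecreasing and at most one, and $\psi(jD)\ge j\psi(D)$ for integers $j\ge1$ with $jD\le a+c$. The number $h(\delta_n)$ plays the role of the optimal bandwidth. Let $\Sigma$ be the class of twice continuously differentiable $s:[0,1]\to[-c,a]$ with $|s''|\le L$.

**Corollary 4.2** *For every $n$ and every common noise distribution, the minimax mean squared error over $\Sigma$ at each $t\in[0,1]$ lies between $\delta_n^2/C$ and $C\delta_n^2$. So does the minimax mean average squared error*
$$\inf_{\tilde s}\sup_{s\in\Sigma}\frac1n\sum_{i=1}^nE_s(\tilde s(t_i)-s(t_i))^2.$$

**Proof.** With $B=\infty$ we have $\Sigma\subset\mathcal S_t$. For the upper bounds it suffices to show that $\omega_t\le45\delta_n$ for all $t$. Since $\delta_n\ge(a+c)/n$, we may assume $n\ge6$.

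Let $D>\delta_n$, and let $s_0,s_1\in\mathcal S_t$ satisfy $s_1(t)-s_0(t)\ge45D$. Put $\ell=\min\{1/6,\sqrt{D/L}\}$. Then $nh(D)\psi(D)>1$, so $n\ell\ge1$. Choose an interval in $[0,1]$ of length $3\ell$ with one endpoint at $t$. On it, $s_1-s_0$ is within $9D$ of a linear function $f$ with $f(t)\ge45D$.

If $f$ falls below $f(t)/3$ on the third nearest to $t$, then $f<-f(t)/3$ on the farthest third. Hence $|s_1-s_0|\ge6D$ on one of these thirds. It contains at least $\lfloor n\ell\rfloor\ge nh(D)/12$ design points. Thus $H\ge nh(D)\psi(6D)/12>1/2$, as required.

For the lower bounds take $D$ with $nh(D)\psi(D)\le1$, and put $m=\lceil nh(D)\rceil$. Then $2m\psi(D/9)\le4/9$. So some $y$ satisfies $2m\,d(G(y),G(y+D/9))^2<1/2$. If $D>L$, then $m=n$, and we apply (13) to the constants $y$ and $y+D/9$.

If $D\le L$, add to the constant $y$ the bump
$$\frac D9\Big(1-\frac{n^2(u-u_0)^2}{m^2}\Big)_+^3.$$
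Its second derivative is at most $6Dn^2/(9m^2)\le L$ in absolute value, and it changes at most $2m$ observations. With $u_0=t$, (13) gives the pointwise bound.

For the average error we use Assouad's argument. Place bumps at $t_1,t_{1+2m},\dots$ and include each independently with probability $1/2$. At least a quarter of the design points lie within $m/(2n)$ of a center, where the bump exceeds $D/22$. Condition on the other bumps and apply (13) at each such point. The Bayes risk is then at least $D^2/C$. □

For example, let $G(y)$ be proportional to $(y+c)^\kappa$ on $[-c,a]$ with $\kappa\ge2$. The exceedance probability then vanishes at the lowest level. Here $\psi(D)$ has order $D^\kappa$, and both minimax risks have order $n^{-4/(2\kappa+1)}$.

For regular noise, part (b) of the theorem gives an exact constant. Minimax results for deviation probabilities in Gaussian regression go back to Korostelev (1996).

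**Corollary 4.3** *Fix $t\in(0,1)$, $L$, $B$ and $G$. Let $G$ be continuously differentiable on $[-c,a]$ with $G'>0$ and $0<G<1$, and put $I=\min G'^2/\{G(1-G)\}$. If $\delta\to0$ and $n\delta^{5/2}\to\infty$, then*
$$-\log\inf_{\tilde s}\sup_{s\in\mathcal S_t}P_s(|\tilde s-s(t)|>\delta)\ \sim\ \Lambda(\delta):=\frac{8\sqrt2}{15}\,\frac{nI\delta^{5/2}}{\sqrt L}.$$

**Proof.** Let $s_1(t)-s_0(t)=2\delta$ and put $h=\sqrt{2\delta/L}$. Then $h\to0$ and $nh\to\infty$. Suppose that the slope of $s_1$ is at least that of $s_0$; otherwise interchange left and right below. Pair each design point $t-x$, $0<x\le h$, with the design point $t+x'$ for which $x\le x'<x+1/n$. The mean of $s_1-s_0$ over this pair is at least $2\delta-L(x+1/n)^2$.

We have $(\varphi\circ G)'\ge\sqrt I/2$, and $1-\cos$ is convex and increasing on $[0,\pi/2]$. Hence, uniformly in $s_0$ and $s_1$,
$$H\ge(1-o(1))\frac{nI}{4}\int_0^h(2\delta-Lx^2)^2dx=(1-o(1))\Lambda(\delta).$$
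By (4) and (6), $\alpha_t(\delta)\le\exp\{-(1-o(1))\Lambda(\delta)\}$. Apply (10) with $\delta/(1+\varepsilon)$ in place of $\delta$, and let $\varepsilon\to0$ after $n\to\infty$. This bounds the minimax probability from above.

For the converse take $D>2\delta$ with $D\sim2\delta$, and consider
$$s_\pm(u)=y_n\pm\tfrac12(D-L(u-t)^2)_+.$$
Choose $y_n$ tending to a level of minimal information, so that both signals lie in $\mathcal S_t$. Their probability vectors $p,q$ satisfy $H\sim\Lambda(\delta)$, and their affinity satisfies $-\log A\sim H$.

Let $Z=\log(P_q/P_p)$, and let $E_*$ refer to the product law $\sqrt{P_pP_q}/A$. By Jensen's inequality,
$$\beta=A\,E_*e^{-|Z|/2}\ge A\exp(-E_*|Z|/2).$$
Under this law the $i$-th term of $Z$ has mean $O(|p_i-q_i|^3)$ and variance $O(|p_i-q_i|^2)$. Thus $E_*|Z|=O(\delta H+\sqrt H)=o(H)$, and (9) completes the proof. □

The difference of the least favorable signals is a multiple of the Epanechnikov kernel, with bandwidth asymptotic to $\sqrt{2\delta/L}$.

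## 5 Stochastic Resonance for the Minimax Risk

Because its constants are absolute, Corollary 4.2 applies to noise levels that depend on $n$. It shows how little noise, and how much, any estimator can tolerate.

**Corollary 5.1** *Fix $a$, $c$ and $L$, and let the errors be $N(0,\sigma_n^2)$ with $\sigma_n>0$. The minimax mean average squared error over $\Sigma$ tends to zero if and only if*
$$\sigma_n^2=o(n)\qquad\text{and}\qquad\liminf_{n\to\infty}\sigma_n\sqrt{2\log n}\ge a+c.$$

**Proof.** Since $\psi(D)\ge j\psi(D/j)$, we have $\delta_n\to0$ exactly when $n\psi(D)\to\infty$ for every fixed $D\in(0,a+c)$. By passing to subsequences we may assume that $\sigma_n$ converges in $[0,\infty]$.

If the limit is positive and finite, both sides of the equivalence hold. If $\sigma_n\to\infty$, then $\psi(D)$ has order $\sigma_n^{-2}$, which gives the first condition.

If $\sigma_n\to0$, then $G(y)\le\exp(-D^2/2\sigma_n^2)G(y+D)$ for $y+D\le a$. By (3), $\psi(D)$ therefore has order $G(D-c)$. Consequently
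$$\log\psi(D)\sim-\frac{(a+c-D)^2}{2\sigma_n^2}.$$
Since $D$ can be arbitrarily small, this gives the second condition. □

For fixed $\sigma$, Corollary 4.3 identifies the best noise level. The information at level $y$ is $\sigma^{-2}j((a-y)/\sigma)$, where
$$j(x)=\frac{\Phi'(x)^2}{\Phi(x)\Phi(-x)}$$
and $\Phi$ is the standard normal distribution function. The normal hazard rate has derivative less than one (Sampford, 1953), so $j$ decreases on $[0,\infty)$. The minimax exponent over $\mathcal S_t$ is therefore proportional to $\sigma^{-2}j((a+c)/\sigma)$.

This is the information curve of Greenwood, Ward and Wefelmeyer (1999) for a constant signal at level $-c$. It vanishes as $\sigma\to0$ and as $\sigma\to\infty$. Numerically, its maximum is at $\sigma\approx0.635(a+c)$.

For normal noise the squared bias in (1) contains the factor $\{s''+(a-s)s'^2/\sigma^2\}^2$. Müller (1999) leaves its effect on the resonance curve for further study. No such term enters the minimax exponent. Under this criterion, the best noise level for a varying signal is the best level for the weakest constant signal in the class.

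## 6 Appendix

The proof of Lemma 3.1 uses the following result (Chazelle and Friedman, 1990; for the weighted form see Matoušek, 1992).

**Lemma 6.1 (cutting lemma)** *Consider finitely many lines in the plane with positive weights of total $W$, and let $k\ge1$. The plane can be subdivided into at most $Ck^2$ closed, possibly unbounded triangles such that the lines meeting the interior of any one triangle have total weight at most $W/k$.*

**Proof of Lemma 3.1.** Write $f_j=\chi_j\circ\ell_j$ with a linear form $\ell_j$. We may assume that $\chi_j$ is nondecreasing and that $w_j=\operatorname{osc}_{\mathbf R^2}f_j>0$. For $l=1,\dots,2k-1$ put
$$y_{jl}=\inf\{y:\chi_j(y)\ge\inf\chi_j+lw_j/(2k)\}.$$
These numbers are finite. Give the line $\{\ell_j=y_{jl}\}$ the weight $w_j^2/(2k)$, adding the weights of coinciding lines. The total weight is at most $W=\sum_jw_j^2$. Apply Lemma 6.1 with $2k$.

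Let $\Delta$ be the interior, an open edge or a vertex of one of the triangles. Then $\ell_j(\Delta)$ is a point or an open interval. In the first case put $\nu_j=0$. In the second, let $\nu_j$ be the number of $l$ with $y_{jl}\in\ell_j(\Delta)$. The lines counted by $\nu_j$ meet the interior of the triangle, and $\operatorname{osc}_\Delta f_j\le(\nu_j+1)w_j/(2k)$. Since also $\operatorname{osc}_\Delta f_j\le w_j$,
$$\sum_j(\operatorname{osc}_\Delta f_j)^2\le\sum_j\frac{(\nu_j+1)w_j^2}{2k}\le\frac Wk.$$
These sets cover the plane. Removing overlaps gives the partition. □

**Proof of Lemma 3.2.** Omit the coordinates with $p_i=q_i$. Replace $X_i$ by $1-X_i$ where necessary, so that $p_i<q_i$. By (3), after possibly recoding all coordinates and interchanging $p$ and $q$, we also have $\sum_i(\sqrt{q_i}-\sqrt{p_i})^2\ge H(p,q)$. Put
$$\kappa_i=\frac{q_i-p_i}{q_i}\in(0,1],\qquad W=\sum_i\kappa_i^2q_i=\sum_i\kappa_i(q_i-p_i)\ge H(p,q),$$
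$$Z=\frac1W\sum_i\kappa_i(X_i-p_i),\qquad Z'=\frac1W\sum_i\kappa_i^2X_i.$$
Let $T$ be the projection of $\max(3Z-1,Z'-2)$ onto $[0,1]$.

Suppose that $E_wZ'\le4$. Then $Z$ and $Z'$ have variances at most $4/W$, and their centered summands are bounded by $1/W$. By Bernstein's inequality, both are within $\eta$ of their means, except with probability at most $4\exp(-\eta^2W/9)\le\gamma$. This gives (ii), with $\bar T$ computed from the means.

If $E_wZ'>4$, Chernoff's lower tail bound gives $P_w(Z'<3)\le e^{-W/8}\le\gamma$. Then (ii) holds with $\bar T=1$.

If $w$ lies behind $p$, then $E_wZ\le0$ and $E_wZ'\le1$. Since $\eta\le1/3$, we have $T=0$ outside the exceptional event. For $w=q$ both means equal one, so $T=1$ outside that event. As $T$ is nondecreasing in each $X_i$, this bound extends to every $w$ behind $q$. □

**Proof of Lemma 3.3.** Put $k=\lceil\lambda/m\rceil$. Let $\mathcal E$ be the set of $i$ with $p_i'>2p_i$ or $1-p_i'>2(1-p_i)$. Recode so that the first inequality holds on $\mathcal E$. There (3) gives $d(p_i,p_i')^2\ge p_i'/24$. Also $q_i\le2(\sqrt{q_i}-\sqrt{p_i'})^2+2p_i'$. Hence
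$$\sum_{\mathcal E}p_i'\le e^{-m},\qquad\sum_{\mathcal E}q_i\le4R+1.$$

For an outcome $\xi$ let $S(\xi)=\{i\in\mathcal E:\xi_i=1\}$. We remove three sets of outcomes with small probability under $P_{p'}$.

First, $P_{p'}(|S|>k)\le(\sum_{\mathcal E}p_i')^{k+1}\le e^{-\lambda}$.

Second, at most $8R+2$ indices in $\mathcal E$ have $q_i>1/2$. For these, $q_i-p_i'>1/2-1/e>1/8$, so the hypothesis gives $p_i'\le2e^{-\lambda}$. The probability that $S$ contains one of them is at most $(16R+4)e^{-\lambda}$.

Third, for $i\notin\mathcal E$ let $\rho_i\in[0,2]$ be the likelihood ratio of $p_i'$ to $p_i$, and put $Y=\prod_{i\notin\mathcal E}\rho_i$. The binomial formula gives
$$\rho_i^{m+1}\le1+(m+1)(\rho_i-1)+2^{m+1}(\rho_i-1)^2.$$
Moreover, $E_p\rho_i=1$ and $E_p(\rho_i-1)^2\le6E_p(\sqrt{\rho_i}-1)^2=12d(p_i,p_i')^2$. Therefore
$$E_{p'}Y^m=\prod_{i\notin\mathcal E}E_p\rho_i^{m+1}\le\exp\{24\cdot2^mH(p,p')\}\le e.$$
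Markov's inequality yields $P_{p'}(Y>e^k)\le e^{1-\lambda}$.

The three sets together contribute at most $24Re^{-\lambda}$ to $\beta(p',q)$. For any other $\xi$ with $P_{p'}(\xi)>0$, let $\tilde\xi$ be obtained by setting the coordinates in $\mathcal E$ to zero. Then $P_{p'}(\tilde\xi)\le e^kP_p(\tilde\xi)$, and $p_i',q_i\le1/2$ for $i\in S(\xi)$. Thus
$$\min\{P_{p'}(\xi),P_q(\xi)\}\le e^k\min\{P_p(\tilde\xi),P_q(\tilde\xi)\}\prod_{i\in S(\xi)}2(p_i'+q_i).$$
The sum of the last product over all $S\subset\mathcal E$ with $|S|\le k$ is at most $\{1+2\sum_{\mathcal E}(p_i'+q_i)\}^k\le(8R+4)^k$. Summing over $\tilde\xi$ gives
$$\beta(p',q)\le\{e(8R+4)\}^k\beta(p,q)+24Re^{-\lambda},$$
which implies the assertion. □
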